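# Sharp error bounds for the reduction of singularly perturbed impulsive linear switched systems with dwell time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider singularly perturbed impulsive linear switched systems in $\mathbb R^d$ with a positive dwell time, Hurwitz fast dynamics, and at most $m$ slow variables in each mode, where $2\le m\le d-1$. The choice of the slow variables may depend on the mode. The maximal Lyapunov exponent is known to converge to that of the reduced system as the singular parameter $\varepsilon$ tends to zero. We construct a system with $d$ modes for which the error has order $\varepsilon^{1/p}$, with $p=(m-1)(2d-m+2)/2$, and we prove that no system in the class converges more slowly. We also determine how small $\varepsilon$ must be, as a power of the stability margin of the reduced system, to guarantee stability under uniform bounds on the data. Without jumps, the worst-case error has order $\varepsilon^{1/d}$.

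## 1. Introduction

Let $X(t)\in\mathbb R^d$ satisfy
$$
\Sigma^\varepsilon:\qquad \mathcal D_k^\varepsilon\dot X(t)=\Lambda_kX(t)\quad\text{on }[t_k,t_{k+1}),\qquad X(t_{k+1})=R_kX(t_{k+1}^-),
$$
where $t_{k+1}-t_k\ge\tau>0$. Each diagonal entry of the diagonal matrix $\mathcal D^\varepsilon_k$ is $1$ or $\varepsilon$, so a coordinate can be slow on one interval and fast on the next. Setting $\varepsilon=0$ gives a reduced system $\bar\Sigma_\tau$. When the fast block of every mode is Hurwitz, Haidar, Chitour, Daafouz, Mason and Sigalotti [1, Corollary 1] proved that the maximal Lyapunov exponents satisfy
$$
\lim_{\varepsilon\searrow0}\lambda(\Sigma^\varepsilon)=\lambda(\bar\Sigma_\tau).\tag{1}
$$
Exponential stability or instability of $\bar\Sigma_\tau$ therefore passes to $\Sigma^\varepsilon$ for small $\varepsilon$. We ask how fast the convergence in (1) is, and how small $\varepsilon$ has to be.

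Systems with mode-dependent time scales were studied in [4], which gives sufficient dwell-time conditions in terms of $\varepsilon$ and of chosen quadratic Lyapunov functions. For fixed slow variables and arbitrary switching, the limit points of $\lambda(\Sigma^\varepsilon)$ are bounded in [3]. Continuity of the exponent of impulsive switched systems is established in [2]. To our knowledge, no rate in (1) has been obtained.

The closest quantitative results concern the joint spectral radius of bounded sets of $d\times d$ matrices. Epperlein and Wirth [5] proved its pointwise Hölder continuity and, following a suggestion of Coron, conjectured local Hölder continuity with exponent $1/d$. Colbrook and Stepaniants [6, Theorem 2.3] proved this conjecture. In that setting, switching among many matrices gives the same worst-case exponent as a single Jordan block. A single mode with $m$ slow variables has error $O(\varepsilon^{1/m})$ in (1), so one might expect the general rate to be $\varepsilon^{1/m}$, or at worst $\varepsilon^{1/d}$.

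We show that it can be much slower. Suppose that each mode has at most $m$ slow variables, with $2\le m\le d-1$. Among systems with uniformly bounded data, uniformly Hurwitz fast blocks and $\lambda(\bar\Sigma_\tau)=a\in[-1,1]$, the largest error in (1) has exact order
$$
\omega(\varepsilon,a)=(\varepsilon|a|)^{1/p}+\varepsilon^{1/q},\qquad
p=\frac{(m-1)(2d-m+2)}2,\qquad
q=\begin{cases}p-1,&m\ge3,\\ p,&m=2.\end{cases}\tag{2}
$$
For instance, with ten variables of which at most nine are slow, the error can have order $\varepsilon^{1/52}$. A reduced system with decay rate $\delta$ then guarantees stability, in the worst case, only for $\varepsilon$ up to order $\delta^{51}$.

The example amplifies the state through a sequence of Jordan chains. After each chain, a jump erases the intermediate coordinates so that the next chain can use them again. The degrees of the chains add up, and the lag of one fast variable closes the loop.

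For the matching upper bound we construct Lyapunov norms with controlled eccentricity. The idea of capping the ratios between consecutive axes of such a norm is that of [6, Section 2]. Here the transition matrices form an unbounded set, and each ratio needs its own cap, which we obtain from a differential equation satisfied by their rows. A Laplace transform argument then exploits the particular form of a singular perturbation.

Sections 2 and 3 contain the setting and the main statements. Section 4 constructs the norms, and Sections 5 and 6 prove the two theorems. Section 7 treats stability thresholds, systems without jumps, and impulsive systems with one time scale. Two technical lemmas are proved in the Appendix.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for its operator norm, and $\|\cdot\|_v$ for the operator norm induced by another norm $v$. The canonical basis is $e_1,\dots,e_d$, and $\alpha(M)$ is the largest real part of an eigenvalue of $M$. A hat denotes the Laplace transform and $*$ denotes convolution on $[0,\infty)$.

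The letters $K,c$ denote positive constants that may change from line to line. They depend only on $d$, $\tau$ and a bound $L\ge1$ on the data. The same convention applies to $O(\cdot)$ and to the words "small enough". For matrices of size $n\le d$ and norm at most $L$, we use the standard estimates [9, 10]
$$
\|e^{tM}\|\le K(1+t)^{n-1}e^{\alpha(M)t}\quad(t\ge0),\qquad
|\alpha(M)-\alpha(M')|\le K\|M-M'\|^{1/n}.\tag{3}
$$
For $2\le m\le d$, put
$$
k_j=\min(j,m-1),\qquad S=\sum_{j=1}^{d-1}k_j=\frac{(m-1)(2d-m)}2 .
$$
The exponents defined in (2) satisfy
$$
p=S+m-1,\qquad q=S+\max(1,m-2),\qquad p\ge q\ge S+1\ge m.\tag{4}
$$

## 2. Problem formulation and main assumption

### 2.1 The singularly perturbed system

We use the model of [1]. A mode is a quadruple $\sigma=(\ell,P,\Lambda,R)$, where $1\le\ell\le d-1$ and $P,\Lambda,R$ are real $d\times d$ matrices with $P$ invertible. Let $\mathcal K$ be a nonempty compact set of modes and fix $\tau>0$.

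A signal consists of finitely or infinitely many times $0=t_0<t_1<\cdots$, with $t_{k+1}-t_k\ge\tau$, and of modes $\sigma_k\in\mathcal K$. As in [1, 2], consecutive modes may coincide. The system is
$$
\Sigma^\varepsilon_{\mathcal K,\tau}:\qquad
\operatorname{diag}(I_{\ell_k},\varepsilon I_{d-\ell_k})P_k\dot X=\Lambda_kX\ \text{ on }[t_k,t_{k+1}),\qquad X(t_{k+1})=R_kX(t_{k+1}^-).
$$
We write the differential equation of a mode as $\dot X=G^\varepsilon X$. In the coordinates $(x,y)=PX$ it reads
$$
\dot x=Ax+By,\qquad \varepsilon\dot y=Cx+Dy,\qquad
\begin{pmatrix}A&B\\C&D\end{pmatrix}=\Lambda P^{-1}.
$$

The maximal Lyapunov exponent of a switched system with flows $\Phi(t)$ is
$$
\lambda=\limsup_{t\to\infty}\frac1t\sup\log\|\Phi(t)\|,
$$
where the supremum is over all signals. By [2, Corollary 1], $\Sigma^\varepsilon_{\mathcal K,\tau}$ is exponentially stable (ES) exactly when $\lambda<0$, and exponentially unstable (EU) exactly when $\lambda>0$.

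**Definition 1.** We write $\mathcal K\in\mathfrak C(d,m,L)$ if every mode of $\mathcal K$ satisfies
$$
\ell\le m,\qquad \|P\|,\|P^{-1}\|,\|\Lambda\|,\|R\|\le L,\qquad \alpha(D)\le-1/L .
$$

By compactness, every $\mathcal K$ satisfying the $D$-Hurwitz assumption of [1] belongs to such a class.

### 2.2 The reduced system

For each mode set
$$
Y_0=-D^{-1}C,\qquad M=A+BY_0,\qquad U=RP^{-1}\binom{I_\ell}{Y_0},\qquad W=(I_\ell\ \ 0)P.\tag{5}
$$
The reduced system $\bar\Sigma_\tau$ of [1] is
$$
\dot x=M_kx\ \text{ on }[t_k,t_{k+1}),\qquad x(t_{k+1})=W_{k+1}U_k\,x(t_{k+1}^-).\tag{6}
$$

## 3. Statement of the main results

Throughout this section $2\le m\le d-1$ and $\tau>0$, and $p,q,\omega$ are given by (2). The first theorem is the lower bound.

**Theorem 1.** *For every $a\in[-1,1]$ there is a set $\mathcal K_a\in\mathfrak C(d,m,3)$ of $d$ modes, independent of $\varepsilon$ and $\tau$, such that*
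$$
\lambda(\bar\Sigma_\tau)=a,\qquad \lambda(\Sigma^\varepsilon_{\mathcal K_a,\tau})\ge a+c\,\omega(\varepsilon,a)\quad\text{for }0<\varepsilon\le\varepsilon_0 .
$$
*The constants $c,\varepsilon_0>0$ depend only on $d$ and $\tau$. In every mode, $P$ is a permutation matrix and $D=-I$. For $a=-1$, all entries of $P,\Lambda,R$ belong to $\{-1,0,1\}$.*

The second theorem shows that these examples are extremal.

**Theorem 2.** *There are $K,\varepsilon_0>0$, depending only on $d,L,\tau$, such that for all $\mathcal K\in\mathfrak C(d,m,L)$ and $0<\varepsilon\le\varepsilon_0$,*
$$
\big|\lambda(\Sigma^\varepsilon_{\mathcal K,\tau})-\lambda(\bar\Sigma_\tau)\big|\le K\,\omega\big(\varepsilon,\lambda(\bar\Sigma_\tau)\big).
$$

In particular the error in (1) is $O(\varepsilon^{1/p})$ throughout the class, and it has exactly this order for the fixed set $\mathcal K_{-1}$. The exponent $q$ governs the range of validity of the stability criteria.

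**Corollary 1.**

1. *There is $c>0$ with the following property. Let $\mathcal K\in\mathfrak C(d,m,L)$ and $0<\varepsilon\le c|\lambda(\bar\Sigma_\tau)|^q$. Then $\Sigma^\varepsilon_{\mathcal K,\tau}$ is ES if $\lambda(\bar\Sigma_\tau)<0$, and EU if $\lambda(\bar\Sigma_\tau)>0$.*
2. *There is $c>0$ such that, for every $\varepsilon$ small enough, some $\mathcal K\in\mathfrak C(d,m,3)$ has $\lambda(\bar\Sigma_\tau)\le-c\varepsilon^{1/q}$ while $\Sigma^\varepsilon_{\mathcal K,\tau}$ is EU.*
3. *If $m\ge3$, there is $c>0$ such that, for every $\varepsilon$ small enough, some $\mathcal K\in\mathfrak C(d,m,3)$ has $\lambda(\bar\Sigma_\tau)\ge c\varepsilon^{1/q}$ while $\Sigma^\varepsilon_{\mathcal K,\tau}$ is ES.*

## 4. Lyapunov exponents and adapted norms

### 4.1 Families of triples

Let $\mathcal T=(U_\sigma,M_\sigma,W_\sigma)_\sigma$ be a family of real matrices of sizes $d\times\ell_\sigma$, $\ell_\sigma\times\ell_\sigma$ and $\ell_\sigma\times d$. We call $\mathcal T$ *$(m,L)$-regular* if $\ell_\sigma\le m$, each $W_\sigma$ has a right inverse $W_\sigma^+$, and $U_\sigma,M_\sigma,W_\sigma,W_\sigma^+$ have norm at most $L$. Its *transition matrices* are
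$$
N_\sigma(t)=U_\sigma e^{tM_\sigma}W_\sigma .
$$
A number $\beta$ is *admissible* for $\mathcal T$ if $\beta\ge\sup_\sigma\alpha(M_\sigma)$ and there is a norm $v$ on $\mathbb R^d$ with $\|N_\sigma(t)\|_v\le e^{\beta t}$ for all $\sigma$ and all $t\ge\tau$. Let $\lambda(\mathcal T)$ be the infimum of the admissible numbers.

Every $\beta>\lambda(\mathcal T)$ is admissible. Replacing each $M_\sigma$ by $M_\sigma-\beta I$ subtracts $\beta$ from $\lambda(\mathcal T)$. For a regular family we have $\lambda(\mathcal T)\ge-L$, and the Euclidean norm gives $\lambda(\mathcal T)\le K$.

**Lemma 1.** *For a regular family, $\lambda(\mathcal T)$ is the maximal Lyapunov exponent of the associated system (6).*

*Proof.* Put $N_i=N_{\sigma_i}(t_{i+1}-t_i)$. For $t\in[t_k,t_{k+1})$, the flow of (6) satisfies
$$
\Phi(t)=e^{(t-t_k)M_k}W_kN_{k-1}\cdots N_0W_0^+,\qquad N_k\cdots N_0=U_k\Phi(t_{k+1}^-)W_0 .
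$$
By the first identity and (3), the exponent is at most any admissible number.

Conversely, let $\beta$ exceed the exponent. Signals without switching show that $\beta\ge\sup\alpha(M_\sigma)$. Since $\tau>0$, the flows are uniformly bounded on bounded time intervals, so $e^{-\beta t}\Phi(t)$ is bounded over all signals and times. By the second identity,
$$
v(X)=\sup e^{-\beta t_k}|N_{k-1}\cdots N_0X|
$$
is finite, where the supremum is over all signals and $k\ge0$. This norm shows that $\beta$ is admissible. ∎

Thus $\lambda(\bar\Sigma_\tau)=\lambda(\mathcal T^0)$, where $\mathcal T^0$ is the family (5). For each fixed $\varepsilon$, the lemma also identifies $\lambda(\Sigma^\varepsilon_{\mathcal K,\tau})$ with the exponent of the family $(R,G^\varepsilon,I)$.

### 4.2 Norms with controlled eccentricity

The following lemma is proved in the Appendix. It makes no assumption on the spectrum of $H$.

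**Lemma 2.** *Let $H$ be a $j\times j$ matrix with $j\le d$ and $\|H\|\le L$. Let $r:[0,\infty)\to\mathbb R^j$ be of class $C^1$ and have at most polynomial growth. If $|r(0)|\le b$ and $|\dot r-Hr|\le b$ on $[0,\infty)$, then $|r(t)|\le Kb(1+t)^j$.*

**Proposition 1.** *Let $2\le m\le d$. Consider a set of maps $N$ from $[\tau,\infty)$ to the real $d\times d$ matrices, and a norm $v_0$, such that every $N$ satisfies*
$$
\|N(t)\|\le Lt^{m-1},\qquad\|N(t)\|_{v_0}\le1\qquad(t\ge\tau).
$$

1. *For every $\delta\in(0,1]$ there is a norm $v$ such that, for all $N$, $t\ge\tau$ and $X$,*
$$
\|N(t)\|_v\le e^{K\delta t},\qquad |X|\le v(X)\le K\delta^{-(d-1)(m-1)}|X| .
$$
2. *Suppose also that each $N$ solves $\dot N=NG$ for a constant matrix $G$, depending on $N$, with $\|G\|\le L$. Then $(d-1)(m-1)$ can be replaced by $S$.*

*The constant $K$ does not depend on $v_0$.*

*Proof.* Start with $v=v_0$. By John's ellipsoid theorem, after an orthogonal change of coordinates there are weights $w_1\ge\dots\ge w_d>0$ such that
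$$
K^{-1}|(w_iX_i)_i|\le v(X)\le K|(w_iX_i)_i| .\tag{7}
$$
For $j=1,\dots,d-1$ in turn, we modify $v$ and the weights to obtain $w_j/w_{j+1}\le\delta^{-k}$. Here $k=m-1$ in item 1 and $k=k_j$ in item 2. Each step leaves the other ratios unchanged. It also preserves, with larger constants, both (7) and a bound $\|N(t)\|_v\le e^{\gamma t}$ with $0\le\gamma\le K\delta$. Multiplying the ratios and rescaling the last norm then proves the proposition.

Fix $j$. We may assume that $g=w_j/w_{j+1}>\delta^{-k}$. Put $\tilde N(t)=e^{-\gamma t}N(t)$, so that $\|\tilde N(t)\|_v\le1$. We claim that
$$
|\tilde N_{ih}(t)|\le Kt^k\,\frac{w_{j+1}}{w_i}\qquad(h\le j<i,\ t\ge\tau).\tag{8}
$$
If $k=m-1$, this follows from the hypothesis, because $w_{j+1}/w_i\ge1$. Otherwise we are in item 2 and $k=j$. Split the $i$th row of $\tilde N$ into its first $j$ entries $r$ and its remaining entries $u$. For $h>j$, (7) gives
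$$
w_i|\tilde N_{ih}|\le Kv(\tilde Ne_h)\le Kv(e_h)\le Kw_{j+1}.
$$
Hence $|u|\le Kw_{j+1}/w_i$. Since $\frac{d}{dt}\tilde N=\tilde N(G-\gamma I)$, we get $|\dot r-Hr|\le Kw_{j+1}/w_i$ for a constant matrix $H$ with $\|H\|\le K$. Moreover $|r(\tau)|\le K\le Kw_{j+1}/w_i$, and $r$ has polynomial growth. Lemma 2, applied from time $\tau$, gives (8).

Let $F=\operatorname{span}(e_1,\dots,e_j)$ and $\pi(X)=\min_{f\in F}v(X-f)$. By (7), the seminorm $\pi(X)$ is within a constant factor of $|(w_iX_i)_{i>j}|$. For $f\in F$, (8) therefore yields
$$
\pi(\tilde N(t)f)\le Kt^kw_{j+1}|f|\le Kt^kg^{-1}v(f).
$$
Given $X$, choose $f\in F$ with $v(X-f)=\pi(X)$. Then $v(f)\le2v(X)$, and
$$
\pi(\tilde N(t)X)\le v(\tilde N(t)(X-f))+\pi(\tilde N(t)f)\le\pi(X)+Kt^kg^{-1}v(X).
$$
Set $\theta=g\delta^k>1$ and $v'=v+\theta\pi$. Since $k\ge1$,
$$
v'(\tilde N(t)X)\le\big(1+K(\delta t)^k\big)v'(X)\le e^{K\delta t}v'(X).
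$$
The norm $v'$ satisfies (7) once $w_{j+1},\dots,w_d$ are multiplied by $\theta$. The $j$th ratio becomes $\delta^{-k}\ge1$ and the others do not change. This completes the step. ∎

## 5. Proof of Theorem 1

### 5.1 The modes

We specify each mode by its equations and its jump. Every variable whose equation is not displayed is fast and obeys $\varepsilon\dot X_i=-X_i$. The matrix $P$ is a permutation that puts the slow variables first.

For $1\le j\le d-1$, write $k=k_j$. Mode $j$ has $k+1\le m$ slow variables and is given by
$$
\begin{gathered}
\dot X_j=aX_j,\qquad \dot X_i=aX_i+X_{i+1}\quad(j-k<i<j),\\
\dot X_{j+1}=aX_{j+1}+X_{j-k+1},\qquad RX=X_{j+1}e_{j+1}.
\end{gathered}\tag{9}
$$
Its transition matrix is the same in the full and the reduced system:
$$
N_j(t)X=e^{at}\Big(X_{j+1}+\sum_{i=1}^{k}\frac{t^i}{i!}X_{j-k+i}\Big)e_{j+1}.\tag{10}
$$

If $m\ge3$, put $r=d-m+1\ge2$ and define mode $d$ by
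$$
\begin{gathered}
\dot X_d=aX_d,\qquad \dot X_i=aX_i+X_{i+1}\quad(r\le i<d),\\
\varepsilon\dot X_1=X_r-X_1,\qquad RX=(X_r-X_1)e_1 .
\end{gathered}\tag{11}
$$
At $\varepsilon=0$ we have $X_1=X_r$, so the reduced transition matrix is $N_d(t)=0$.

If $m=2$, define mode $d$ instead by
$$
\begin{gathered}
\dot X_d=aX_d,\qquad \dot X_1=aX_1+X_d-X_2,\\
\varepsilon\dot X_2=X_d-X_2,\qquad RX=X_1e_1+X_de_d .
\end{gathered}\tag{12}
$$
Then $M=aI$ and $N_d(t)=e^{at}R$.

In every mode $D=-I$, $\|R\|\le\sqrt2$, and the absolute row and column sums of $\Lambda$ are at most $3$. Thus these modes form a set $\mathcal K_a\in\mathfrak C(d,m,3)$.

### 5.2 The reduced exponent

Each reduced matrix $M$ has $a$ as its only eigenvalue. Each $e^{-at}N_j(t)$ is lower triangular, with diagonal entries in $\{0,1\}$ and other entries bounded by $Kt^{m-1}$ for $t\ge\tau$. For the norm $v(X)=\sum_i\theta^i|X_i|$, with $0<\theta<1$, we get
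$$
\|N_j(t)\|_v\le e^{at}(1+K\theta t^{m-1}).
$$
Given $\gamma>0$, a sufficiently small $\theta$ makes this at most $e^{(a+\gamma)t}$ for all $t\ge\tau$. By Lemma 1, $\lambda(\bar\Sigma_\tau)=a$.

### 5.3 A periodic signal for the full system

Let $\varepsilon\le1/2$ and put $\varepsilon'=\varepsilon/(1+a\varepsilon)\in[\varepsilon/2,2\varepsilon]$. The function $l(t)=at+m-1$ satisfies $aT=l(2T)-l(T)$ and $m-1=2l(T)-l(2T)$. Therefore
$$
\max\{|l(T)|,|l(2T)|\}\ge\tfrac15(1+|a|T)\qquad(T>0).\tag{13}
$$

Fix $T\ge\max(1,\tau)$ and let $\varepsilon$ be small enough. We claim that one or several admissible intervals in mode $d$, of total length $t_*\le3T$, send $e_d$ to a vector
$$
e^{at_*}(be_1+b'e_d)\qquad\text{with}\qquad |b|\,T^S\ge c\,\varepsilon\,(T^q+|a|T^p).\tag{14}
$$

*Case $m\ge3$.* Starting from $e_d$, we have $X_r=e^{at}t^{m-1}/(m-1)!$. The function $u=e^{-at}(X_r-X_1)$ solves
$$
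\dot u=-u/\varepsilon'+\phi,\qquad u(0)=0,\qquad \phi(t)=e^{-at}\dot X_r(t)=\frac{t^{m-2}\,l(t)}{(m-1)!}.
$$
Since $\phi(0)=0$, variation of constants for $u-\varepsilon'\phi$ gives
$$
|u(t)-\varepsilon'\phi(t)|\le(\varepsilon')^2\sup_{[0,t]}|\dot\phi|\le K\varepsilon^2T^{m-2}\qquad(t\le2T).
$$
By (13), some $t_*\in\{T,2T\}$ has $|u(t_*)|\ge c\,\varepsilon T^{m-2}(1+|a|T)$. Jumping at time $t_*$ gives (14), with $b=u(t_*)$ and $b'=0$.

*Case $m=2$.* Starting from $e_d$, the function $u=e^{-at}(X_d-X_2)$ solves $\dot u=-u/\varepsilon'+a$ with $u(0)=1$. Hence
$$
e^{-at}X_1(t)=\int_0^tu=\varepsilon'\big(l(t)-u(t)\big),\qquad |u(t)|\le e^{-t/\varepsilon'}+\varepsilon' .
$$
By (13), we can choose $s\in\{\tau,2\tau\}$ with $|l(s)|\ge1/5$. An interval of length $s$, with its jump, sends $e_d$ to $e^{as}(e_d+b_0e_1)$, where $|b_0|\ge c\varepsilon$. It sends $e_1$ to $e^{as}e_1$. Repeating it $\lceil T/s\rceil$ times takes time at most $3T$ and gives $|b|\ge c\varepsilon T$. Since $p=q=S+1$ and $|a|\le1$, this proves (14).

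After these intervals, run modes $1,\dots,d-1$ in order, each for time $T$. By (10), mode $1$ annihilates $e_d$, because $d\ge3$. Mode $j$ sends $e_j$ to $e^{aT}T^{k_j}e_{j+1}/k_j!$. The whole cycle has length $\Theta\le(d+2)T$, and it multiplies $e_d$ by a scalar of modulus at least
$$
c\,\varepsilon\,(T^q+|a|T^p)\,e^{a\Theta}.
$$

Take $T=K_1/\omega(\varepsilon,a)$ with $K_1\ge2$. One of the two terms of $\omega$ is at least $\omega/2$, so $\varepsilon(T^q+|a|T^p)\ge(K_1/2)^q$. Fix $K_1$ so large that the multiplier has modulus at least $e^{1+a\Theta}$. The requirement $T\ge\max(1,\tau)$ holds for $\varepsilon$ small enough, uniformly in $a$. Repeating the cycle gives
$$
\lambda(\Sigma^\varepsilon_{\mathcal K_a,\tau})\ge a+1/\Theta\ge a+c\,\omega(\varepsilon,a).\qquad∎
$$

## 6. Proof of Theorem 2

### 6.1 A perturbation estimate

In this subsection $2\le m\le d$. The next lemma is proved in the Appendix.

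**Lemma 3.** *Let $\delta\in(0,1]$. Let $\psi$ be a real monic polynomial of degree $n\in\{1,\dots,m\}$ whose roots have modulus at most $L$ and real part at most $L\delta$. Let $Q$ be a real polynomial of degree at most $n$, with coefficients bounded by $L\delta^q$ and with $|Q(0)|\le L\delta^p$. Then $Q/\psi=Q_\infty+\hat g$, where $Q_\infty$ is a constant and*
$$
|Q_\infty|\le K\delta^q,\qquad |g(t)|\le K\delta^{S+1}(1+t)e^{K\delta t}\quad(t\ge0).
$$

**Proposition 2.** *Let $\mathcal T=(U,M,W)$ and $\mathcal T'=(U',M',W')$ be $(m,L)$-regular families with the same indices and sizes, and suppose that $0$ is admissible for $\mathcal T$. Let $\delta>0$, and assume that for each index*
$$
M'-M=H_0+H_1M',\qquad U'-U=J_0+J_1M',
$$
*where*
$$
\|H_0\|,\|J_0\|\le L\delta^p,\qquad \|H_1\|,\|J_1\|,\|W'-W\|\le L\delta^q .
$$
*Then $\lambda(\mathcal T')\le K\delta$.*

*Proof.* Since $\lambda(\mathcal T')\le K$, we may assume that $\delta$ is small enough. By (4), $\|M'-M\|\le K\delta^m$, so (3) gives $\alpha(M')\le K\delta$.

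The transition matrices of $\mathcal T$ satisfy $\|N(t)\|\le Kt^{m-1}$ for $t\ge\tau$, and $\dot N=N\,W^+MW$. Item 2 of Proposition 1 gives a norm $v$ such that
$$
\|N(t)\|_v\le e^{K\delta t}\quad(t\ge\tau),\qquad \|\cdot\|_v\le K\delta^{-S}\|\cdot\| .\tag{15}
$$
It remains to prove that $\|N'(t)\|_v\le e^{K\delta t}$ for $t\ge\tau$, where $N'(t)=U'e^{tM'}W'$.

Put
$$
E=(I-H_1)^{-1},\qquad \tilde N(t)=U'e^{tM'}EW,\qquad Z=I+W^+\big((I-H_1)W'-W\big).
$$
Then $EWZ=W'$, so $N'=\tilde NZ$. Also $\|Z\|_v\le1+K\delta^{q-S}\le e^{K\delta t}$ for $t\ge\tau$. It is therefore enough to bound $\tilde N$.

Consider the matrix pencil
$$
\Gamma(z)=zI-M-H_0-zH_1=(I-H_1)(zI-M').
$$
Since $U'=U+J_0+zJ_1-J_1(zI-M')$, the Laplace transform of $\tilde N$ is
$$
(U+J_0+zJ_1)\Gamma(z)^{-1}W-J_1EW .\tag{16}
$$
Define the polynomials
$$
\begin{aligned}
\rho(z)&=\det\Gamma(z)-\det(zI-M),\\
Q(z)&=(U+J_0+zJ_1)\operatorname{adj}\Gamma(z)\,W-U\operatorname{adj}(zI-M)\,W .
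\end{aligned}
$$
Their degrees are at most the size of $M$, and their coefficients are $O(\delta^q)$. Their constant coefficients do not involve $H_1$ or $J_1$, and so are $O(\delta^p)$. Expression (16) equals
$$
\hat N+\frac{Q}{\det\Gamma}-\frac{\rho}{\det\Gamma}\,\hat N-J_1EW .
$$

We have $\det\Gamma(z)=\det(I-H_1)\det(zI-M')$, and the first factor lies in $[1/2,2]$. Lemma 3, applied entrywise, gives $Q/\det\Gamma=Q_\infty+\hat g_1$ and $\rho/\det\Gamma=\rho_\infty+\hat g_2$. Letting $z\to+\infty$ shows that $Q_\infty=J_1EW$. Hence
$$
\tilde N=(1-\rho_\infty)N+g_1-g_2*N .\tag{17}
$$

Use the second bound of (15) on $[0,\tau]$ and the first on $[\tau,t]$. Since $t\le\delta^{-1}e^{\delta t}$ and $S\ge1$,
$$
\int_0^t\|N(s)\|_v\,ds\le K\delta^{-S}+te^{K\delta t}\le K\delta^{-S}e^{K\delta t}.
$$
Inserting this, (15) and the bounds of Lemma 3 in (17), we obtain for $t\ge\tau$
$$
\|\tilde N(t)\|_v\le\big(1+K\delta(1+t)\big)e^{K\delta t}.
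$$
As $1+t\le(1+1/\tau)t$, the right-hand side is at most $e^{K\delta t}$ after enlarging $K$. ∎

### 6.2 Separation of the fast variables

Let $\mathcal K\in\mathfrak C(d,m,L)$. We use the classical decoupling transformation [7, 8] and keep track of the form of its error terms. The bounds on $\|D\|$ and $\alpha(D)$ give $\|D^{-1}\|\le K$. For $\varepsilon$ small enough, the contraction principle gives a solution $Y_\varepsilon=Y_0+O(\varepsilon)$ of
$$
Y_\varepsilon=Y_0+\varepsilon D^{-1}Y_\varepsilon M_\varepsilon,\qquad M_\varepsilon=A+BY_\varepsilon .\tag{18}
$$
Put $D_\varepsilon=D-\varepsilon Y_\varepsilon B$. The same principle gives a solution $V_\varepsilon=O(1)$ of $V_\varepsilon D_\varepsilon=B+\varepsilon M_\varepsilon V_\varepsilon$. Differentiating $\zeta=y-Y_\varepsilon x$ and $\xi=x-\varepsilon V_\varepsilon\zeta$, we find
$$
\dot\xi=M_\varepsilon\xi,\qquad\varepsilon\dot\zeta=D_\varepsilon\zeta .
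$$

Define $W_\varepsilon$ by $W_\varepsilon X=\xi$, and put $U_\varepsilon=RP^{-1}\binom{I}{Y_\varepsilon}$. By (18),
$$
M_\varepsilon-M=HM_\varepsilon,\qquad U_\varepsilon-U=JM_\varepsilon,\qquad \|H\|,\|J\|,\|W_\varepsilon-W\|\le K\varepsilon,\tag{19}
$$
where $H=\varepsilon BD^{-1}Y_\varepsilon$ and $J=\varepsilon RP^{-1}\binom{0}{D^{-1}Y_\varepsilon}$. Both $\mathcal T^0$ and $\mathcal T^\varepsilon=(U_\varepsilon,M_\varepsilon,W_\varepsilon)$ are $(m,K)$-regular, with right inverses $W^+=P^{-1}\binom I0$ and $W^+(W_\varepsilon W^+)^{-1}$.

The map $X\mapsto(\xi,\zeta)$ and its inverse are uniformly bounded, and (3) gives $\|e^{sD_\varepsilon}\|\le Ke^{-cs}$. Thus, for $\varepsilon$ small enough,
$$
\alpha(G^\varepsilon)=\alpha(M_\varepsilon),\qquad
\|Re^{tG^\varepsilon}-U_\varepsilon e^{tM_\varepsilon}W_\varepsilon\|\le Ke^{-ct/\varepsilon}.\tag{20}
$$

We deduce that
$$
|\lambda(\Sigma^\varepsilon_{\mathcal K,\tau})-\lambda(\mathcal T^\varepsilon)|\le K\varepsilon .\tag{21}
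$$
Indeed, for $t\ge\tau$ both transition matrices in (20) are bounded by $Kt^{m-1}e^{\alpha(M_\varepsilon)t}$, so both exponents are $O(1)$. Let $\beta=O(1)$ be admissible for either family. Apply item 1 of Proposition 1, with $\delta=\varepsilon$, to its transition matrices multiplied by $e^{-\beta t}$. In the resulting norm, the transition matrices of the other family are bounded by
$$
e^{\beta t}\big(e^{K\varepsilon t}+K\varepsilon^{-d^2}e^{-(c/\varepsilon+\beta)t}\big).
$$
For $t\ge\tau$ and $\varepsilon$ small enough, the second term in parentheses is at most $\varepsilon t$. Hence $\beta+(K+1)\varepsilon$ is admissible for the other family, which proves (21).

### 6.3 Comparison of the slow systems

From (19) we have $M_\varepsilon=(I-H)^{-1}M$. Relations of the form (19) therefore also hold with $\mathcal T^0$ and $\mathcal T^\varepsilon$ interchanged.

Let $(\mathcal T,\mathcal T')$ be these two families in either order, and let $\lambda(\mathcal T)<\beta\le\lambda(\mathcal T)+1$. With $H,J=O(\varepsilon)$, we can write
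$$
M'-M=\beta H+H(M'-\beta I),\qquad U'-U=\beta J+J(M'-\beta I).
$$
For $\delta=\omega(\varepsilon,\beta)$ we have $\varepsilon|\beta|\le\delta^p$ and $\varepsilon\le\delta^q$. Apply Proposition 2 to the families shifted by $-\beta$, and let $\beta\searrow\lambda(\mathcal T)$. With $a=\lambda(\mathcal T^0)$ and $a_\varepsilon=\lambda(\mathcal T^\varepsilon)$, this gives
$$
a_\varepsilon-a\le K\omega(\varepsilon,a),\qquad a-a_\varepsilon\le K\omega(\varepsilon,a_\varepsilon).
$$

Suppose that $\eta=a-a_\varepsilon>0$. The second inequality implies $\eta\le K\omega(\varepsilon,a)+K(\varepsilon\eta)^{1/p}$. Either $\eta\le2K\omega(\varepsilon,a)$, or $\eta\le2K(\varepsilon\eta)^{1/p}$. In the latter case $\eta=O(\varepsilon^{1/(p-1)})=O(\varepsilon^{1/q})$, because $q\ge p-1$.

In all cases $|a_\varepsilon-a|\le K\omega(\varepsilon,a)$. Together with (21), this proves Theorem 2. ∎

## 7. Applications

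### 7.1 Stability thresholds

*Proof of Corollary 1.* Let $a=\lambda(\bar\Sigma_\tau)$. We have $|a|\le K$ and $q+1\ge p$. If $c$ is small enough, $\varepsilon\le c|a|^q$ therefore implies that $\varepsilon\le\varepsilon_0$ and that the bound in Theorem 2 is at most $|a|/2$. This proves item 1.

Item 2 follows from Theorem 1 with $a=-\frac c2\varepsilon^{1/q}$, where $c$ is the constant of that theorem.

For item 3, fix $\varepsilon$ small enough. In $\mathcal K_a$, replace the jump of mode (11) by
$$
RX=\big((Y_\varepsilon x)_1-X_1\big)e_1,\qquad x=(X_r,\dots,X_d),
$$
where $Y_\varepsilon=Y_0(I+\varepsilon M)^{-1}$ solves (18), and the index $1$ refers to the fast variable $X_1$. The new set is still in $\mathfrak C(d,m,3)$.

In every mode $B=0$, so $M_\varepsilon=M$ and $W_\varepsilon=W$. In modes $j<d$ we have $Y_\varepsilon=0$, and in the modified mode $U_\varepsilon=0$. The new family $\mathcal T^\varepsilon$ is thus the reduced family of the original $\mathcal K_a$. By Section 5.2 and (21), the new full system has exponent at most $a+K\varepsilon$.

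Let $x(t)=e^{tM}We_d$. The new reduced transition matrix of mode $d$ sends $e_d$ to
$$
\big((Y_\varepsilon-Y_0)x(t)\big)_1e_1=-\varepsilon\big(Y_\varepsilon\dot x(t)\big)_1e_1=\big(-\varepsilon e^{at}\phi(t)+O(\varepsilon^2|\dot x(t)|)\big)e_1 .
$$
For $T\ge1$ and $t\le2T$, we have $|\dot x(t)|\le Ke^{at}T^{m-2}(1+|a|T)$. By (13), property (14) now holds for the reduced transition matrices. The cycle of Section 5.3 gives $\lambda(\bar\Sigma_\tau)\ge a+c\varepsilon^{1/q}$, with $c$ independent of $a$. Choosing $a=-\frac c2\varepsilon^{1/q}$ completes the proof, since $a+K\varepsilon<0$ for $\varepsilon$ small enough. ∎

### 7.2 Systems without jumps

Jumps are responsible for the quadratic exponent. Without them the worst rate is $\varepsilon^{1/d}$, and it is already attained with two slow variables per mode.

**Proposition 3.** *Let $2\le m\le d-1$ and $\tau>0$. If $\mathcal K\in\mathfrak C(d,m,L)$ and $R=I$ in every mode, then for $\varepsilon$ small enough*
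$$
|\lambda(\Sigma^\varepsilon_{\mathcal K,\tau})-\lambda(\bar\Sigma_\tau)|\le K\varepsilon^{1/d}.
$$
*There is a fixed set of $d$ modes in $\mathfrak C(d,2,3)$, all with $R=I$, for which the difference is at least $c\varepsilon^{1/d}$ for all $\varepsilon$ small enough.*

*Proof.* The upper bound follows the argument of [6, Theorem 2.3]. Since $WU=I$, both $e^{tG^\varepsilon}$ and $Ue^{tM}W$ satisfy $N(t+s)=N(t)N(s)$. Every $t\ge\tau$ is a sum of numbers in $[\tau,2\tau]$, so it suffices to check norm bounds on this interval. There the two matrices are $O(1)$ and differ by $O(\varepsilon)$, by (19) and (20). By (3) and (20), $|\alpha(G^\varepsilon)-\alpha(M)|\le K\varepsilon^{1/d}$.

Let $\beta=O(1)$ be admissible for either family, and put $\delta=\varepsilon^{1/d}$. Apply item 1 of Proposition 1, with $m=2$, to the maps equal to $e^{-\beta t}N(t)$ on $[\tau,2\tau]$ and to zero afterwards. In the resulting norm, the other family is bounded on $[\tau,2\tau]$ by $e^{\beta t}(e^{K\delta t}+K\varepsilon\delta^{1-d})$. Since $\varepsilon\delta^{1-d}=\delta$, the number $\beta+K\delta$ is admissible for it. This proves the upper bound.

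For the example, take the differential equations (9) with $m=2$ and $a=1$. Add a mode with slow variables $X_1,X_d$ and equations
$$
\dot X_1=X_1+X_2,\qquad\dot X_d=X_d,\qquad\varepsilon(\dot X_2-\dot X_d)=-X_2,\qquad\varepsilon\dot X_i=-X_i\quad(2<i<d).
$$
Its fast variables are $X_2-X_d,X_3,\dots,X_{d-1}$, and $D=-I$. Set $R=I$ in all modes. The reduced transition matrices are
$$
e^t\big(e_je_j^\top+e_{j+1}e_{j+1}^\top+te_{j+1}e_j^\top\big)\quad(j<d),\qquad e^t\big(e_1e_1^\top+e_de_d^\top\big).
$$
As in Section 5.2, $\lambda(\bar\Sigma_\tau)=1$.

All matrices $G^\varepsilon$ have nonnegative off-diagonal entries, so their exponentials are nonnegative. In mode $j<d$, entry $(j+1,j)$ of $e^{TG^\varepsilon}$ is $Te^T$. In mode $d$, starting from $e_d$, we have $e^{-t}X_2=\varepsilon'(1-e^{-t/\varepsilon'})$ with $\varepsilon'=\varepsilon/(1+\varepsilon)$. Entry $(1,d)$ is therefore at least $\varepsilon'(T-\varepsilon')e^T$.

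For $T\ge\max(1,\tau)$, the product over modes $1,\dots,d$ has a diagonal entry, and hence a spectral radius, of at least $c\varepsilon T^de^{dT}$. Taking $T=K_1\varepsilon^{-1/d}$ with $K_1$ large proves the lower bound. ∎

### 7.3 Impulsive systems with one time scale

For a nonempty compact set $\mathcal Z$ of pairs $(Z_1,Z_2)$ of real $d\times d$ matrices, let $\Delta_{\mathcal Z,\tau}$ be the system with flows $\dot X=Z_1X$, jumps $Z_2$ and dwell time $\tau$, as in [1, 2]. The next result shows that the Hölder exponent $1/d$ of the joint spectral radius does not extend to these systems when $d\ge3$.

**Proposition 4.** *Let $d\ge2$ and $\tau>0$. If $\mathcal Z,\mathcal Z'$ consist of matrices of norm at most $L$ and are at Hausdorff distance $h$, then*
$$
|\lambda(\Delta_{\mathcal Z,\tau})-\lambda(\Delta_{\mathcal Z',\tau})|\le Kh^{2/((d-1)(d+2))}.
$$
*The exponent cannot be increased, even for perturbations of a certain fixed set of $d$ modes.*

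*Proof.* Take $m=d$, so that $p=(d-1)(d+2)/2$. Index both families $(Z_2,Z_1,I)$ by the pairs of modes in $\mathcal Z\times\mathcal Z'$ at distance at most $h$. Shift by an admissible number as in Section 6.3, and apply Proposition 2 with $H_1=J_1=0$ and $\delta=h^{1/p}$. Doing this in both orders gives the estimate.

For optimality, use the modes (9) with $m=d$ and $a=0$, keeping the remaining variables constant between jumps. Add the mode $\dot X_i=X_{i+1}$ for $i<d$, $\dot X_d=0$, with jump $X\mapsto hX_1e_1$. At $h=0$ the exponent is zero, as in Section 5.2. For $h>0$, running modes $d,1,\dots,d-1$ for time $T$ each multiplies $e_d$ by $chT^p$. Taking $T=K_1h^{-1/p}$ with $K_1$ large shows that the exponent is at least $ch^{1/p}$ for small $h$. ∎

## 8. Conclusion

Under a positive dwell time and with Hurwitz fast blocks, the convergence theorem of [1] holds with the modulus (2) for systems with at most $m$ slow variables, $2\le m\le d-1$. Systems with $d$ modes attain this modulus, so the stability criterion cannot be guaranteed uniformly beyond $\varepsilon$ of order $|\lambda(\bar\Sigma_\tau)|^q$.

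These are worst-case statements, with constants that depend on $\tau$. They do not cover $\tau=0$. We also do not claim optimality within smaller classes, such as systems with a fixed set of slow variables or with a single slow variable.

## 9. Appendix: two estimates for linear equations

*Proof of Lemma 2.* After a complex unitary change of coordinates, $H$ is lower triangular with diagonal entries $\mu_1,\dots,\mu_j$. We prove by induction on $i$ that $|r_i(t)|\le Kb(1+t)^i$. The hypothesis and the bounds for the previous indices give
$$
\dot r_i=\mu_ir_i+f_i,\qquad|f_i(t)|\le Kb(1+t)^{i-1}.
$$
Fix $t$ and put $T=1+t$. If $\operatorname{Re}\mu_i\le1/T$, integration from $0$ to $t$ gives $|r_i(t)|\le e\,(b+KbT^i)$.

If $\operatorname{Re}\mu_i>1/T$, polynomial growth implies that $e^{-\mu_is}r_i(s)\to0$ as $s\to\infty$. Integrating backwards from infinity,
$$
|r_i(t)|=\Big|\int_0^\infty e^{-\mu_is}f_i(t+s)\,ds\Big|\le Kb\int_0^\infty e^{-s/T}(T+s)^{i-1}ds\le KbT^i .\qquad∎
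$$

*Proof of Lemma 3.* Put $\gamma=L\delta$. Since $\psi$ is real, we can order its roots $\mu_1,\dots,\mu_n$ so that either $\mu_1$ is real or $\mu_2=\bar\mu_1$. Let $\psi_k(z)=\prod_{i\le k}(z-\mu_i)$. Dividing $(Q(z)-Q(0))/z$ successively by $z-\mu_n,\dots,z-\mu_2$ gives
$$
\frac{Q(z)}{\psi(z)}=\frac{Q(0)}{\psi(z)}+\sum_{k=1}^nc_k\frac{z}{\psi_k(z)},\qquad|c_k|\le K\delta^q .
$$
The function $1/\psi$ is the transform of a convolution of $n$ exponentials, which is bounded by $t^{n-1}e^{\gamma t}$. Also $z/\psi_1=1+\mu_1/(z-\mu_1)$, and we take $Q_\infty=c_1$.

For $n\ge2$, let $\hat\varphi=z/\psi_2$. We claim that $|\varphi(t)|\le2e^{2\gamma t}$. If $\mu_1$ is real, this follows from
$$
\varphi(t)=e^{\mu_2t}+\mu_1\int_0^te^{\mu_1s}e^{\mu_2(t-s)}ds,\qquad|\mu_1|\int_0^te^{\mu_1s}ds=|e^{\mu_1t}-1|\le e^{\gamma t}.
$$
Otherwise $\mu_{1,2}=u\pm iw$ with $w\ne0$ and $u\le\gamma$, and
$$
|\varphi(t)|=e^{ut}\Big|\cos wt+u\,\frac{\sin wt}{w}\Big|\le(1+|u|t)e^{ut}\le e^{2\gamma t}.
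$$
Convolving with the remaining exponentials shows that, for $k\ge2$, $z/\psi_k$ is the transform of a function bounded by $2t^{k-2}e^{2\gamma t}$. Therefore
$$
|g(t)|\le K\big(\delta^p(1+t)^{m-1}+\delta^q(1+t)^{m-2}\big)e^{2\gamma t}.
$$
By (4), each of the two terms in parentheses is at most $\delta^S(\delta(1+t))^k$ for some $k\in\{1,\dots,m-1\}$. Since $(\delta(1+t))^{k-1}\le Ke^{\delta t}$, the lemma follows. ∎
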